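\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{When Can Spouses Compromise on Risk?\\ Efficient and Monotone Choice of a Shared Portfolio in Complete Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A household invests in a complete market and its members jointly consume the payoff. I ask whether any decision rule can be both Pareto efficient and monotone, meaning that greater risk aversion of one member never raises the cost of insuring the household's payoff at any floor. The rule need not maximize an objective, and the market and wealth are held fixed. In Merton's market, only dictatorships have both properties. This holds for any number of members, even if relative risk aversion may vary with consumption only inside an arbitrarily short interval. In a finite market with general utilities, a couple has an efficient, monotone and symmetric rule if and only if the pricing kernel takes at most three values. For couples with exactly CRRA utilities, the equal marginal risk premia solution is monotone when both coefficients are at least one. In Merton's market, no efficient rule with positive and continuous Pareto weights is monotone on an interval of coefficients that reaches below one.
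\end{abstract}

\section{Introduction}

A single investor who becomes more risk averse takes less risk. With one risky asset she holds less of it (Pratt, 1964). In a complete market she moves consumption from good states to bad ones (Dybvig and Wang, 2012; Beiglb\"ock, Muhle-Karbe and Temme, 2012). In the market of Merton (1969) she holds less stock at every date and wealth level (Xia, 2011). Empirical work that reads bargaining power from the portfolios of couples, such as Gu, Peng and Zhang (2024), needs a model in which households respond to their members in the same way.

The collective approach of Chiappori (1988), which requires only that household decisions be Pareto efficient, does not deliver this automatically. Aliyev (2026) shows that when spouses share consumption and Pareto weights are constant, making one spouse more risk averse can raise the risky share. That paper also proposes a repair, the \textit{equal marginal risk premia} solution, and establishes its efficiency and monotonicity for CARA and CRRA spouses who make a single investment in one risky asset.

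In that problem the efficient choices form an interval, so any fixed average of the two individually optimal risky shares is both efficient and monotone. Actual households can rebalance, and so they choose the whole distribution of their payoff. This paper asks whether non-monotonicity can then still be repaired, by any rule at all.

I call one portfolio \textit{safer} than another if it is weakly cheaper to insure at every floor. A rule is \textit{monotone} if it selects a safer portfolio whenever one member becomes more risk averse. Single investors always satisfy this requirement. I obtain three results.

First, in Merton's market every efficient and monotone rule is a dictatorship (Proposition \ref{prop_cont}). The result holds for any number of members, and it uses one market and one wealth level. The rule need not be continuous, and it need not come from a household welfare function. Relative risk aversion must be allowed to vary with consumption, but it can be confined to any open interval, such as $(2.99,3.01)$.

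Second, I find the exact market size at which the conflict appears (Proposition \ref{prop_finite}). Consider a couple with general utilities in a finite market. If the pricing kernel takes at most three values, there is an explicit efficient and monotone rule for any bargaining weights. If it takes four or more, no efficient and monotone rule treats the spouses symmetrically, or even keeps the influence of each bounded away from zero. In a binomial model of one stock, compromise is therefore possible over two periods and impossible over three.

Third, I treat couples with exactly CRRA utilities (Proposition \ref{prop_crra}). The equal marginal risk premia solution is monotone in all the markets I consider, provided that both coefficients are at least one. In Merton's market, no efficient rule with positive and continuous Pareto weights improves on this threshold.

The closest earlier impossibility theorem is due to Hayashi (2023). He shows that a Paretian social ranking of risky prospects that becomes more risk averse along with the individuals must be dictatorial, given ordinal preferences over sure outcomes. His axioms concern an entire social ranking. Mine concern only the portfolio chosen from one budget set, so they also cover bargaining solutions and other rules that no ranking generates. Mazzocco (2004), for saving with private consumption, and Cheng, Liang, Wang and Xia (2025), for an average of certainty equivalents, find non-monotonicity under particular objectives, as does Aliyev (2026). Such findings leave open whether another rule would do better.

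Section \ref{sec_setup} describes the model. Section \ref{sec_limits} gives the first two results and applies them to rules in the literature. Section \ref{sec_erp} studies the equal marginal risk premia solution, and Section \ref{sec_conclusion} discusses what remains open. All proofs are in the Appendix.

\section{Background}
\label{sec_setup}

A household with $n\ge2$ members has wealth $W>0$. The market is complete and the interest rate is normalized to zero. The pricing kernel $m>0$ satisfies $\E[m]=1$ and $\E[m^p]<\infty$ for all real $p$. A \textit{portfolio} is a random payoff $c>0$ with $\E[mc]=W$. The members share beliefs and commit to a portfolio, and each of them consumes $c$.

Let $Q$ be the risk-neutral probability, $dQ=m\,dP$, and let $G(y)=Q(m<y)$. I consider two kinds of market.
\begin{itemize}
\item In a \textit{continuous market}, $G$ is twice continuously differentiable and $G'>0$ on $(0,\infty)$. Merton's market with a nonzero risk premium is an example, since $m$ is then lognormal.
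\item In a \textit{market with $S$ states}, $m$ takes the values $m_1>\dots>m_S$ with $Q$-probabilities $q_1,\dots,q_S>0$. A $T$-period binomial model with a nonzero risk premium has $S=T+1$.
\end{itemize}

Utilities are twice continuously differentiable on $(0,\infty)$ with $u'>0$. They are identified up to positive affine transformations, and I set $u'(1)=1$ unless stated otherwise. Relative risk aversion is $R_u(x)=-xu''(x)/u'(x)$. For an open interval $\Gamma\subseteq(0,\infty)$, let $\U_\Gamma$ be the set of utilities for which $R_u$ stays in a compact subset of $\Gamma$, and let $\U=\U_{(0,\infty)}$. Write $u\le v$ if $R_u\le R_v$, that is, if $v$ is more risk averse. The utilities $u\vee v$ and $u\wedge v$ have relative risk aversion $\max\{R_u,R_v\}$ and $\min\{R_u,R_v\}$.

A \textit{schedule} is a positive multiple of a marginal utility from $\U$. Sums of schedules are schedules. A schedule $f$ defines the payoff $c_f=f^{-1}(m)$. Since $Q(c_f>x)=G(f(x))$, this payoff costs
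\begin{equation}
\label{eq_cost}
B(f)\equiv\E[mc_f]=\int_0^\infty G(f(x))\,dx .
\end{equation}
Raising $f$ everywhere strictly raises $B(f)$, and $B(tf)$ runs continuously from $0$ to $\infty$ with $t$. The individually optimal portfolio $c^\star(u)$ is $c_{tu'}$, where $B(tu')=W$.

\begin{lemma}
\label{lem_eff}
(a) A portfolio $c$ is Pareto efficient for $(u_1,\dots,u_n)\in\U^n$ if and only if
\begin{equation}
\label{eq_foc}
\sum_i a_iu_i'(c)=m
\end{equation}
for some Pareto weights $a_i\ge0$. It is then the only maximizer of $\sum_ia_i\E[u_i]$.

(b) Take a sequence of profiles whose relative risk aversion stays in one compact subset of $(0,\infty)$ and whose marginal utilities converge pointwise to those of a profile in $\U^n$. Choose an efficient portfolio and its weights at each. The weights are bounded. Along any subsequence on which they converge, the portfolios converge pointwise to the efficient portfolio with the limiting utilities and weights.
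\end{lemma}

Say that $\hat c$ is \textit{safer} than $c$, written $\hat c\succeq c$, if
\begin{equation}
\label{eq_safer}
\E[m(K-\hat c)^+]\le\E[m(K-c)^+]\qquad\text{for all }K>0 .
\end{equation}
Each side is the price of insuring a portfolio against falling below $K$. Equivalently, $c$ is a mean-preserving spread of $\hat c$ under $Q$. The relation is transitive, and bounded convergence shows that pointwise limits preserve it.

\begin{lemma}
\label{lem_order}
Let $f$ and $g$ be schedules with $B(f)=B(g)=W$.
\begin{enumerate}
\item[(a)] If $g\ge f$ below some point of $[0,\infty]$ and $g\le f$ above it, then $c_g\succeq c_f$.
\item[(b)] If $c_g\succeq c_f$ and $c_f\succeq c_g$, then $c_g=c_f$.
\item[(c)] In a continuous market, $c_g\succeq c_f$ rules out $g<f$ throughout an interval $(0,K)$. It also rules out $g>f$ throughout an interval $(K,\infty)$.
\item[(d)] In a finite market, $c_g\succeq c_f$ implies $\min c_g\ge\min c_f$ and $\max c_g\le\max c_f$.
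\end{enumerate}
\end{lemma}

\begin{proof}
Both lemmas are proved in Appendix \ref{app_prelim}.
\end{proof}

A \textit{rule} $\varphi$ assigns a portfolio to each profile of utilities in its domain. It may depend in any way on the market, on wealth and on bargaining power, which are all held fixed. The rule is \textit{efficient} if its portfolio is always Pareto efficient. It is \textit{monotone} if
\[
u_i\le\hat u_i\quad\Longrightarrow\quad\varphi(\hat u_i,u_{-i})\succeq\varphi(u_i,u_{-i})
\]
for every member $i$. It is \textit{dictatorial} if there is a member $d$ with $\varphi(u_1,\dots,u_n)=c^\star(u_d)$ at every profile.

If $u\le v$, then $v'/u'$ is nonincreasing and Lemma \ref{lem_order}(a) gives $c^\star(v)\succeq c^\star(u)$. This is the single-crossing argument of Dybvig and Wang (2012). It shows that dictatorships are monotone.

\section{Limits of the Collective Approach}
\label{sec_limits}

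\subsection{Continuous Markets and Dictatorship}

\begin{proposition}
\label{prop_cont}
Fix a continuous market, a wealth level, a number of members $n\ge2$ and any nonempty open interval $\Gamma\subseteq(0,\infty)$. A rule on $\U_\Gamma^n$ is efficient and monotone if and only if it is dictatorial. The same holds if the domain is restricted to utilities with nonincreasing absolute risk aversion.
\end{proposition}

\begin{proof}
See Appendix \ref{app_cont}.
\end{proof}

\subsubsection{Intuition and the Two Tails}

The sum in (\ref{eq_foc}) follows the more risk averse member at low consumption and the less risk averse member at high consumption. This is the wealth sensitivity stressed by Aliyev (2026). Hara, Huang and Kuzmics (2007) study its counterpart for risk sharing.

Suppose that the first spouse is the more risk averse of the two when poor and the less risk averse when rich. She then governs both tails of the payoff. A lower weight on her utility makes the worst outcomes worse, and a higher weight makes the best outcomes better. Either change spreads out one tail. Her weight therefore cannot respond to her partner's risk aversion.

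Any couple can be put in this position by altering preferences at extreme consumption levels only. Monotonicity carries the conclusion back to the original couple, so each weight depends on that spouse's own utility alone. But two weights chosen separately cannot always exhaust the budget, unless one of them is always zero.

\subsection{Finite Markets and the Three-State Threshold}

The argument above relies on remote states. The next result shows that the conflict also arises when there are none.

A rule for a couple is \textit{symmetric} if $\varphi(u,v)=\varphi(v,u)$. To allow for unequal bargaining power, call $a_iu_i'(c)/m$ the \textit{share} of spouse $i$ in a given state. By (\ref{eq_foc}), the shares sum to one. An efficient rule \textit{gives both spouses a voice} if there is an $\varepsilon>0$ such that, at every profile, the weights can be chosen so that each spouse has a share of at least $\varepsilon$ in at least one state.

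\begin{proposition}
\label{prop_finite}
Fix a market with $S$ states and a wealth level. The following are equivalent.
\begin{enumerate}
\item[(i)] $S\le3$.
\item[(ii)] Some efficient and monotone rule on $\U^2$ is symmetric.
\item[(iii)] Some efficient and monotone rule on $\U^2$ gives both spouses a voice.
\end{enumerate}
For $S\in\{2,3\}$ and any positive $\lambda_1,\lambda_2$ that sum to one, exactly one portfolio satisfies
\begin{equation}
\label{eq_middle}
\lambda_1\frac{u_1'(c_s)}{u_1'(c_2)}+\lambda_2\frac{u_2'(c_s)}{u_2'(c_2)}=\frac{m_s}{m_2},\qquad s=1,\dots,S,
\end{equation}
where $c_s$ is consumption in state $s$. The rule that selects it is efficient and monotone.
\end{proposition}

\begin{proof}
See Appendix \ref{app_finite}.
\end{proof}

\subsubsection{Intuition and the Middle State}

Aliyev (2026) suggests dividing each Pareto weight by marginal utility at initial wealth. Equation (\ref{eq_middle}) divides by marginal utility in the middle state instead. Relative to that state, a more risk averse spouse values the bad state more and the good state less. With three states, this is enough to make the portfolio safer.

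With four states there are two middle states. The proof constructs utilities that are almost linear around consumption in each of them. Where the second state absorbs changes in spending, monotonicity forces constant shares in the second state. Where the third state does, it forces constant shares in the third. The two requirements are compatible only if one spouse has a zero share.

\subsection{Literature Implications}

The rules in use fall on two sides of the conflict. A weighted sum of expected utilities is efficient. By Proposition \ref{prop_cont}, no normalization that keeps the weights positive makes it monotone on $\U_\Gamma^2$ in Merton's market. The same applies to any efficient bargaining solution other than a dictatorship, whatever the threat points.

Two other rules are monotone. The first averages the individually optimal portfolios, $c=\sum_i\lambda_ic^\star(u_i)$. This extends the model of Gu, Peng and Zhang (2024), in which household risk aversion is a harmonic mean. It is monotone because all the $c^\star(u_i)$ decrease in $m$, so their quantile functions add, and (\ref{eq_safer}) is equivalent to a comparison of integrated quantile functions under $Q$. The second rule acts as an investor with relative risk aversion $\sum_i\lambda_iR_{u_i}$. For CRRA spouses, Aliyev (2026) shows that this is the product criterion of Addoum (2017). It is monotone by Lemma \ref{lem_order}(a). With positive $\lambda_i$ neither rule is dictatorial in Merton's market, so each sometimes selects a Pareto dominated portfolio.

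Shared consumption is essential to these conclusions. With private consumption, let each member invest $\lambda_iW$ alone. The outcome is efficient, since all marginal utilities are proportional to $m$. The total payoff is monotone by the same quantile argument.

\section{Equal Marginal Risk Premia in a Complete Market}
\label{sec_erp}

Fix positive bargaining weights with $\lambda_1+\lambda_2=1$. The marginal risk premium of Aliyev (2026) is the initial wealth that a spouse would give up to reduce a position at the margin. At a portfolio $c$, the premium for a position with payoff $z$ and zero cost is
\[
\pi_i(z)=-W\,\frac{\E[u_i'(c)z]}{\E[u_i'(c)c]} .
\]
Requiring $\lambda_1\pi_1(z)+\lambda_2\pi_2(z)=0$ for every bounded $z$ with $\E[mz]=0$ gives
\begin{equation}
\label{eq_erp}
\lambda_1\frac{u_1'(c)}{\E[u_1'(c)c]}+\lambda_2\frac{u_2'(c)}{\E[u_2'(c)c]}=\frac mW .
\end{equation}
This is the condition for a Lindahl equilibrium (Foley, 1970) in which consumption in each state is a public good and spouse $i$ has income $\lambda_iW$.

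A solution of (\ref{eq_erp}) is efficient. The share of spouse $i$ averages to $\lambda_i$ when states are weighted by spending, so both spouses have a voice. Hence no selection of solutions is monotone on $\U_\Gamma^2$ in a continuous market, or on $\U^2$ in a market with four or more states.

\subsection{CRRA Spouses and the Logarithmic Threshold}

The conclusion changes when relative risk aversion is exactly constant. Let
\[
w_\gamma(x)=\left(\frac{W}{\E[m^{1-1/\gamma}]}\right)^{\gamma}x^{-\gamma}
\]
be the schedule of a single CRRA investor, so that $B(w_\gamma)=W$. An efficient portfolio of a CRRA couple has a schedule $a_1w_{\gamma_1}+a_2w_{\gamma_2}$. Call an efficient rule a \textit{compromise} if $a_1$ and $a_2$ can be chosen as positive and continuous functions of $(\gamma_1,\gamma_2)$.

\begin{proposition}
\label{prop_crra}
Consider two spouses with CRRA utilities.
\begin{enumerate}
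\item[(a)] In a continuous or finite market, exactly one portfolio satisfies (\ref{eq_erp}). The rule that selects it is a compromise, and it is monotone on $[1,\infty)^2$.
\item[(b)] In a continuous market, a monotone compromise exists for coefficients in a nonempty open interval $\Gamma$ if and only if $\inf\Gamma\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app_crra}.
\end{proof}

\subsection{Interpretation}

Monotonicity requires that a spouse's weight not rise when the partner's coefficient moves away from hers. Under (\ref{eq_erp}) her weight is inversely proportional to $\E[c^{1-\gamma_i}]$. A more distant partner makes her worse off. This raises the expectation if $\gamma_i>1$ and lowers it if $\gamma_i<1$. Part (b) shows that the difficulty below one is not specific to (\ref{eq_erp}). There the budget forces the two weights to sum to more than one as soon as the spouses differ, so some weight must rise.

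\section{Conclusion}
\label{sec_conclusion}

Non-monotonicity is not only a consequence of holding Pareto weights constant. For a couple with shared consumption and general utilities, it affects every efficient rule that gives both spouses a voice once a finite complete market has four states. In Merton's market it affects every efficient rule except dictatorship, even for utilities close to CRRA. A researcher who wants efficiency, monotonicity and influence for both spouses in that market must restrict preferences sharply. CRRA utilities with coefficients of at least one are such a restriction, and the equal marginal risk premia solution then has all three properties.

The results have limits. Monotonicity refers to all floors in (\ref{eq_safer}) at once. The cost of insurance at a single floor can always be made monotone, by choosing an efficient portfolio at which it equals the average of the two individually optimal values. I do not know whether Proposition \ref{prop_cont} holds for the increasing convex order under the physical probability used by Dybvig and Wang (2012). For finite markets, I have not shown that the rules left open by Proposition \ref{prop_finite} are exact dictatorships. Finally, Proposition \ref{prop_crra} covers only couples.

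\newpage
\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Addoum, J. M. (2017). Household portfolio choice and retirement. \textit{Review of Economics and Statistics}, 99(5), 870--883.
\item Aliyev, A. (2026). Portfolio choice of spouses with heterogeneous risk preferences over shared household consumption. arXiv:2608.12411.
\item Arrow, K. J. (1951). \textit{Social choice and individual values}. Wiley.
\item Beiglb\"ock, M., Muhle-Karbe, J., \& Temme, J. (2012). Utility maximization, risk aversion, and stochastic dominance. \textit{Mathematics and Financial Economics}, 6, 1--13.
\item Cheng, W., Liang, Z., Wang, S., \& Xia, J. (2025). Equilibrium investment with random risk aversion: (Non-)uniqueness, optimality, and comparative statics. arXiv:2512.00830.
\item Chiappori, P.-A. (1988). Rational household labor supply. \textit{Econometrica}, 56(1), 63--90.
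\item Dybvig, P. H., \& Wang, Y. (2012). Increases in risk aversion and the distribution of portfolio payoffs. \textit{Journal of Economic Theory}, 147(3), 1222--1246.
\item Foley, D. K. (1970). Lindahl's solution and the core of an economy with public goods. \textit{Econometrica}, 38(1), 66--72.
\item Gu, R., Peng, C., \& Zhang, W. (2024). The gender gap in household bargaining power: A revealed-preference approach. \textit{Review of Financial Studies}.
\item Hara, C., Huang, J., \& Kuzmics, C. (2007). Representative consumer's risk aversion and efficient risk-sharing rules. \textit{Journal of Economic Theory}, 137(1), 652--672.
\item Hayashi, T. (2023). Can we have a sensible definition of collective risk aversion? \textit{Communications in Economics and Mathematical Sciences}, 2, 1--10.
\item Karlin, S., \& Novikoff, A. (1963). Generalized convex inequalities. \textit{Pacific Journal of Mathematics}, 13(4), 1251--1279.
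\item Mazzocco, M. (2004). Saving, risk sharing, and preferences for risk. \textit{American Economic Review}, 94(4), 1169--1182.
\item Merton, R. C. (1969). Lifetime portfolio selection under uncertainty: The continuous-time case. \textit{Review of Economics and Statistics}, 51(3), 247--257.
\item Pratt, J. W. (1964). Risk aversion in the small and in the large. \textit{Econometrica}, 32(1--2), 122--136.
\item Xia, J. (2011). Risk aversion and portfolio selection in a continuous-time model. \textit{SIAM Journal on Control and Optimization}, 49(5), 1916--1937.
\end{list}

\newpage
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Preliminaries}
\label{app_prelim}

\subsubsection*{Lemma \ref{lem_eff}}

\begin{proof}
If $r_0\le R_u\le r_1$, then $u'(x)$ lies between
\[
\underline f(x)=\min\{x^{-r_0},x^{-r_1}\}\quad\text{and}\quad\overline f(x)=\max\{x^{-r_0},x^{-r_1}\}.
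\]
For any schedule $f$, both $c_f$ and $1/c_f$ are therefore bounded by sums of multiples of powers of $m$. So $c_f$ has finite cost and gives every member finite expected utility.

(a) Suppose that (\ref{eq_foc}) holds. For any portfolio $\hat c$, concavity gives
\[
\sum_ia_iu_i(\hat c)\le\sum_ia_iu_i(c)+m(\hat c-c),
\]
with strict inequality where $\hat c\neq c$. Thus $c$ is the only maximizer of the weighted sum, and it is efficient. Applied to one member, the same inequality shows that expected utility is never $+\infty$.

Conversely, let $c$ be efficient. It remains efficient after dropping any members whose expected utility is $-\infty$. At least one member is left, since otherwise the riskless portfolio would dominate $c$. The real vectors that lie weakly below an attainable vector of expected utilities form a convex set, and the vector of $c$ is on its boundary. A supporting hyperplane gives nonnegative weights, not all zero, for which $c$ maximizes the weighted sum among portfolios with finite expected utilities. Scale them so that $f=\sum_ia_iu_i'$ has $B(f)=W$. The previous paragraph gives $c=c_f$.

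(b) Let $c^k$ be the $k$th portfolio and $t_k$ the sum of its weights. Then
\[
\underline f^{-1}(m/t_k)\le c^k\le\overline f^{-1}(m/t_k).
\]
Since $c^k$ costs $W$, the sequence $t_k$ is bounded above and away from zero. When the weights converge, the schedules converge pointwise to a schedule $f$, and so their inverses converge to $f^{-1}$. Dominated convergence gives $B(f)=W$.
\end{proof}

\subsubsection*{Lemma \ref{lem_order}}

\begin{proof}
We have
\begin{equation}
\label{eq_D}
D(K)\equiv\E[m(K-c_f)^+]-\E[m(K-c_g)^+]=\int_0^K\big[Q(c_g>x)-Q(c_f>x)\big]dx .
\end{equation}
The integrand is $G(g(x))-G(f(x))$, and $D(0)=D(\infty)=0$ by (\ref{eq_cost}).

In (a), $D$ first rises and then falls, so $D\ge0$. This is the cut criterion of Karlin and Novikoff (1963). In (b), $D\equiv0$. The two payoffs then have the same distribution under $Q$ and both decrease in $m$, so they are equal. In (c), $G$ is strictly increasing, and either inequality would give $D(K)<0$.

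For (d), take $K=\min c_f$ in (\ref{eq_safer}) to get $c_g\ge K$. Taking $K=\max c_f$ gives $\E[m(K-c_g)^+]\le K-W=\E[m(K-c_g)]$, so $c_g\le K$.
\end{proof}

\subsection{Continuous Markets}
\label{app_cont}

\subsubsection*{Proposition \ref{prop_cont}}

\begin{proof}
Dictatorships are efficient and monotone. For the converse, let $\varphi$ be efficient and monotone. Steps 1 to 4 treat $n=2$. Since $m$ has full support, an efficient portfolio determines its schedule. At a profile $(u,v)$ with $u\ne v$, it also determines the weights.

\medskip\noindent\textit{Step 1: a spouse who governs both tails has a fixed weight.} Say that $u$ \textit{covers} $v$ if
\[
\limsup_{x\to0}R_v(x)<\liminf_{x\to0}R_u(x)
\quad\text{and}\quad
\liminf_{x\to\infty}R_v(x)>\limsup_{x\to\infty}R_u(x).
\]
In that case $v'/u'\to0$ at zero and at infinity, so $(au'+bv')/u'\to a$ at both ends. Lemma \ref{lem_order}(c) gives the following fact.
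\begin{quote}
$(*)$ If $u$ covers $v$ and $\hat v$, and the portfolios with schedules $au'+bv'$ and $\hat au'+\hat b\hat v'$ are ordered by $\succeq$, then $a=\hat a$.
\end{quote}
If $u$ covers $v$ and $\hat v$, it also covers $v\vee\hat v$. The portfolio $\varphi(u,v\vee\hat v)$ is safer than both $\varphi(u,v)$ and $\varphi(u,\hat v)$. By $(*)$, the first spouse has the same weight at every profile $(u,v)$ in which $u$ covers $v$. Call it $\alpha(u)$.

Such profiles exist for every $u$. Choose $r_0<r_1$ in $\Gamma$ with $r_0<\inf R_u$ and $\sup R_u<r_1$, and let
\[
\rho(x)=\min\{r_1,\max\{r_0,x\}\}.
\]
Then $u$ covers the utility with relative risk aversion $\rho$. In the same way, define $\beta(v)$ as the weight of the second spouse at profiles in which $v$ covers $u$.

\medskip\noindent\textit{Step 2: remote changes have little effect on this weight.} Let $u_k$ be a sequence whose relative risk aversion stays in one compact subset of $\Gamma$ and equals $R_u$ on any given compact subset of $(0,\infty)$ for all large $k$. Suppose that $u_k\ge u$ for all $k$, or that $u_k\le u$ for all $k$. I claim that $\alpha(u_k)\to\alpha(u)$.

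As in Step 1, choose one $v$ that is covered by $u$ and by every $u_k$. By Lemma \ref{lem_eff}(b), the sequence $\alpha(u_k)$ is bounded. Each of its limit points is the first weight of an efficient portfolio for $(u,v)$ that is a limit of portfolios $\varphi(u_k,v)$. By monotonicity, this limit and $\varphi(u,v)$ are ordered. By $(*)$, the limit point is $\alpha(u)$.

\medskip\noindent\textit{Step 3: the same weights apply at every profile.} Fix $(u,v)$, and choose $r_0,r_1\in\Gamma$ so that $R_u$ and $R_v$ stay in a compact subset of $(r_0,r_1)$. Define four sequences of utilities by
\begin{align*}
R_{u_k^+}(x)&=\max\{R_u(x),\rho(1/(kx))\}, & R_{v_k^+}(x)&=\max\{R_v(x),\rho(x/k)\},\\
R_{u_k^-}(x)&=\min\{R_u(x),\rho(k/x)\}, & R_{v_k^-}(x)&=\min\{R_v(x),\rho(kx)\}.
\end{align*}
Thus $u_k^+$ has coefficient $r_1$ near zero and $v_k^+$ has coefficient $r_1$ near infinity. Likewise, $u_k^-$ has $r_0$ near infinity and $v_k^-$ has $r_0$ near zero. The other tails are unchanged. Hence $u_k^+$ covers $v_k^+$ and $u_k^-$ covers $v_k^-$. Monotonicity gives
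\[
\varphi(u_k^+,v_k^+)\succeq\varphi(u,v)\succeq\varphi(u_k^-,v_k^-).
\]
By Step 2 and Lemma \ref{lem_eff}(b), each outer term has a subsequence that converges to a portfolio with a schedule of the form $\alpha(u)u'+bv'$. The budget determines $b$, so the two limits coincide. By Lemma \ref{lem_order}(b), they equal $\varphi(u,v)$.

The same argument applies to the second spouse. For $u\ne v$, the weights of $\varphi(u,v)$ are therefore $\alpha(u)$ and $\beta(v)$. Consequently,
\begin{equation}
\label{eq_sep}
B\big(\alpha(u)u'+\beta(v)v'\big)=W\qquad\text{for all }u,v .
\end{equation}
The case $u=v$ follows by taking limits along the profiles $(u_k^+,u)$.

\medskip\noindent\textit{Step 4: one weight is always zero.} Fix a CRRA utility $u_0\in\U_\Gamma$. If $\alpha(u_0)=0$, then (\ref{eq_sep}) gives $B(\beta(v)v')=W$ for all $v$. Using (\ref{eq_sep}) again gives $\alpha\equiv0$, so the second spouse is a dictator. Similarly, the first spouse is a dictator if $\beta(u_0)=0$.

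Suppose instead that both weights are positive, and let $f=(\alpha(u_0)+\beta(u_0))u_0'$. The function $G$ is bounded and strictly increasing, so it is not affine. Choose an open interval on which $G''\ne0$, and a nondegenerate compact interval $J$ that $f$ maps into it. Let $\psi_1,\psi_2\ge0$ be nonzero smooth functions with disjoint supports in $J$. For small $\varepsilon>0$, put
\[
\delta=\varepsilon\big(s\psi_1-(1-s)\psi_2\big),\qquad s\in[0,1].
\]
By (\ref{eq_cost}), $B(f+\delta)-W$ is negative at $s=0$ and positive at $s=1$. Choose $s$ so that $B(f+\delta)=W$.

For small $\varepsilon$, we can write $\alpha(u_0)u_0'+\delta=au'$ with $a>0$ and $u\in\U_\Gamma$. Since $B(au'+\beta(u_0)u_0')=W$, equation (\ref{eq_sep}) gives $a=\alpha(u)$. In the same way, $\beta(u_0)u_0'+\delta=\beta(v)v'$ for some $v\in\U_\Gamma$. Applying (\ref{eq_sep}) to this pair $(u,v)$ yields $B(f+2\delta)=W$.

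So $B(f+t\delta)=W$ at $t=0,1,2$. But the second derivative in $t$ is $\int_JG''(f+t\delta)\,\delta^2dx$, which does not vanish on $[0,2]$ when $\varepsilon$ is small. This contradiction proves the result for $n=2$.

\medskip\noindent\textit{Step 5: more than two members.} I use decisive groups in the manner of Arrow (1951). Call a nonempty group \textit{decisive} if the rule selects $c^\star(u)$ whenever all its members have utility $u$ and all other members have a common utility. The whole household is decisive by efficiency. For any other nonempty group, the result for $n=2$ shows that the group or its complement is decisive.

Let $N$ be decisive. Raising all utilities in $N$ to their maximum, and all other utilities to theirs, gives the first comparison below. Lowering them gives the second:
\begin{equation}
\label{eq_sandwich}
c^\star\Big(\bigvee_{i\in N}u_i\Big)\succeq\varphi(u_1,\dots,u_n)\succeq c^\star\Big(\bigwedge_{i\in N}u_i\Big).
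\end{equation}
Take a smallest decisive group. If it has one member, (\ref{eq_sandwich}) makes that member a dictator. Otherwise, split it into nonempty groups $N_1$ and $N_2$, and let $N_3$ consist of the remaining members. Neither $N_1$ nor $N_2$ is decisive, so $N_2\cup N_3$ and $N_1\cup N_3$ are. In particular, $N_3$ is nonempty, and the union of any two of the three groups is decisive.

Choose $r_0<r<r'<r_1$ in $\Gamma$. Give the members of $N_j$ the utility $v_j$, where
\[
R_{v_1}(x)=\max\{r,\rho(1/(kx))\},\qquad R_{v_2}(x)=r',\qquad R_{v_3}(x)=\min\{r,\rho(k/x)\}.
\]
Let $c$ be the selected portfolio and $\sum_ja_jv_j'$ its schedule. By (\ref{eq_sandwich}), $c^\star(v_2)=c^\star(v_2\vee v_3)\succeq c$. Since $v_1'/v_2'\to\infty$ at zero, Lemma \ref{lem_order}(c) forces $a_1=0$. Also $c\succeq c^\star(v_1\wedge v_2)$. Near infinity, $v_1\wedge v_2$ has coefficient $r$ and $v_3$ has coefficient $r_0<r$, so Lemma \ref{lem_order}(c) forces $a_3=0$. Hence $c=c^\star(v_2)$.

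The remaining pair of groups gives $c^\star(v_1)=c^\star(v_1\vee v_3)\succeq c^\star(v_2)$. Letting $k\to\infty$, the optimal portfolio for the constant coefficient $r$ is safer than the one for $r'>r$. This contradicts Lemma \ref{lem_order}(c).

\medskip
Finally, consider the restricted domain on which $R_u(x)/x$ is nonincreasing. This property is preserved by maxima and minima. It holds for constants and for $\rho(tx)$ and $\rho(t/x)$ with $t>0$. It also holds for the perturbations in Step 4 when $\varepsilon$ is small. The proof therefore never leaves that domain.
\end{proof}

\subsection{Finite Markets}
\label{app_finite}

The negative part of Proposition \ref{prop_finite} uses the following lemma.

\begin{lemma}
\label{lem_cycle}
Let $\mathcal A$ and $\mathcal B$ be partially ordered sets in which each element is labeled positive or negative. Suppose that in each set, any two elements have common upper bounds of both signs and common lower bounds of both signs. Let $\theta:\mathcal A\times\mathcal B\to\mathbb R$ be nondecreasing in either argument when the other is positive, and nonincreasing when the other is negative. Then $\theta$ is constant.
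\end{lemma}

\begin{proof}
Allow a move that raises one argument while the other is positive, or lowers it while the other is negative. No allowed move reduces $\theta$. An allowed move can give the moving argument either sign.

Start at any $(a,b)$, and take a target $(a^*,b^*)$ with $a^*$ positive. Make $a$ negative. Lower $b$ to a negative element. Lower $a$ to a negative element below $a^*$. Lower $b$ to a positive element below $b^*$. Raise $a$ to $a^*$, and then raise $b$ to $b^*$. All six moves are allowed. If $a^*$ is negative, reverse all signs and directions. Every point can thus be reached from every other, so $\theta$ is constant.
\end{proof}

\subsubsection*{Proposition \ref{prop_finite}: At Most Three States}

\begin{proof}
If $S=1$, the only efficient portfolio is riskless, and any shares support it. Now let $S=3$. The argument for $S=2$ is the same with the third state deleted. For $z>0$, put
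\[
f_z(x)=m_2\sum_i\lambda_i\frac{u_i'(x)}{u_i'(z)} .
\]
The cost $B(f_z)$ increases strictly and continuously from $0$ to $\infty$ with $z$. So $B(f_z)=W$ for exactly one $z$. The resulting portfolio has $c_2=z$ and is the only solution of (\ref{eq_middle}). It is efficient by Lemma \ref{lem_eff}(a). The shares in the second state are $\lambda_1$ and $\lambda_2$, and the rule is symmetric if these are equal.

Make one spouse more risk averse, and mark the new objects with hats. Then $\hat f_z\ge f_z$ below $z$ and $\hat f_z\le f_z$ above $z$. If $\hat z\ge z$, we get $\hat f_{\hat z}(c_1)\ge f_z(c_1)=m_1$. Thus $\hat c_1\ge c_1$ and $\hat c_2\ge c_2$, and the budget gives $\hat c_3\le c_3$. If $\hat z\le z$, we get $\hat f_{\hat z}(c_3)\le m_3$. Thus $\hat c_3\le c_3$ and $\hat c_2\le c_2$, and the budget gives $\hat c_1\ge c_1$.

In both cases, $Q(\hat c>x)-Q(c>x)$ is nonnegative for $x<\hat c_2$ and nonpositive for $x>\hat c_2$. By (\ref{eq_D}), $\hat c\succeq c$.
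\end{proof}

\subsubsection*{Proposition \ref{prop_finite}: Four or More States}

\begin{proof}
Let $S\ge4$ and let $\varphi$ be efficient and monotone. I show that it is not symmetric and does not give both spouses a voice.

\medskip\noindent\textit{Step 1: a family of utilities.} Choose $0<x_1<\dots<x_S$ and $L>0$ with $x_2+L<x_3$, $x_3+L<x_4$ and
\[
0<e\equiv W-\sum_sq_sx_s<L\min\{q_2,q_3\}.
\]
Choose a positive, continuously differentiable function $f_0$ with $f_0(x_s)=m_s$ for all $s$. Let it be constant on $[x_2,x_2+L]$ and on $[x_3,x_3+L]$, have a negative derivative elsewhere, and be proportional to $1/x$ near zero and near infinity.

Let $\chi_1,\chi_2,\chi_3$ be smooth nondecreasing functions that rise from $0$ to $1$ on compact subintervals of $(x_1,x_2)$, $(x_2+L,x_3)$ and $(x_3+L,x_4)$, respectively. Removing these subintervals leaves four open intervals, which I call zones $1$ to $4$ from left to right.

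A \textit{type} is a triple $(X,Y,Z)\in(1/\kappa,\kappa)^3$, where $\kappa>1$. Put
\[
h(x)=X^{-\chi_1(x)}Y^{-\chi_2(x)}Z^{-\chi_3(x)} .
\]
For each integer $k\ge1$, give the type the marginal utility $f_0(x)h(x)x^{-1/k}$, without normalizing it at one. If $\kappa$ is close to one, $f_0h$ is nonincreasing for every type, so these utilities belong to $\U$. Raising $X$, $Y$ or $Z$ raises risk aversion.

Fix types $(X_i,Y_i,Z_i)$ for the two spouses. For each $k$, the rule selects a portfolio $c$ with a schedule $f$ and weights $a_1,a_2$. If the rule gives both spouses a voice, use weights that show this. Since $c_1\le W\le c_S$, we have $m_S\le f(W)\le m_1$. This bounds $a_1+a_2$ above and away from zero, uniformly in $k$. The inequalities $c_s\le W/q_s$ and $f(c_s)\le m_1$ then bound consumption above and away from zero.

Take limits as $k\to\infty$ along a free ultrafilter, the same one for all pairs of types. These limits exist, preserve weak inequalities and commute with continuous functions. From now on, $c$ and $a_i$ denote the limits. With $H=a_1h_1+a_2h_2$,
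\begin{equation}
\label{eq_limit}
f_0(c_s)H(c_s)=m_s\quad\text{for all }s,\qquad\sum_sq_sc_s=W .
\end{equation}
By Lemma \ref{lem_order}(d), $c_1$ is nondecreasing and $c_S$ is nonincreasing in the six type parameters.

\medskip\noindent\textit{Step 2: the budget.} If $H<1$ everywhere, (\ref{eq_limit}) gives $c_s<x_s$ for all $s$. If $H>1$ everywhere, it gives $c_s>x_s$ for all $s$ and $c_2>x_2+L$. Both cases violate the budget. So $H$ equals one somewhere, and hence $\kappa^{-3}\le H\le\kappa^3$.

Fix a positive $\varepsilon<\min\{e,\,q_2L-e,\,q_3L-e\}$. Take $\kappa$ so close to one that, for all pairs of types, $c_s$ is within $\varepsilon$ of the set $\{f_0=m_s\}$ and lies in zone $\min\{s,4\}$. Let $H_j$ be the constant value of $H$ on zone $j$.

If $H_j>1$ for $j=2$ or $j=3$, then $c_j>x_j+L$ and the cost exceeds $W-e+q_jL-\varepsilon>W$. If both $H_2$ and $H_3$ are below one, the cost is less than $W-e+\varepsilon<W$. Therefore
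\begin{equation}
\label{eq_max}
\max\{H_2,H_3\}=1 .
\end{equation}
Since $f_0$ is strictly decreasing on zones 1 and 4, (\ref{eq_limit}) makes $c_1$ and $c_S$ strictly increasing functions of $H_1$ and $H_4$, respectively. Thus
\begin{equation}
\label{eq_mono}
H_1\text{ is nondecreasing and }H_4\text{ is nonincreasing in the type parameters.}
\end{equation}

Let $\theta$ and $\eta$ be the values of $a_2h_2/H$ on zones 2 and 3. Write $\av{X}{\theta}=(1-\theta)X_1+\theta X_2$, and similarly for other averages over the spouses. Then
\begin{align*}
H_1/H_2&=\av{X}{\theta}, & H_3/H_2&=\av{1/Y}{\theta}, & H_4/H_2&=\av{1/(YZ)}{\theta},\\
H_1/H_3&=\av{XY}{\eta}, & H_2/H_3&=\av{Y}{\eta}, & H_4/H_3&=\av{1/Z}{\eta}.
\end{align*}

\medskip\noindent\textit{Step 3: two constant shares.} Consider the \textit{upper region}, where $Y_1,Y_2>1$, $X_1\ne X_2$ and $Y_1Z_1\ne Y_2Z_2$. Here $H_3<H_2$, so $H_2=1$ and
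\[
H_1=\av{X}{\theta},\qquad H_4=\av{1/(YZ)}{\theta}.
\]
Label $(X_1,X_2)$ with the sign of $X_2-X_1$, and label $(Y_1,Y_2,Z_1,Z_2)$ with the sign of $Y_2Z_2-Y_1Z_1$. Order both sets coordinatewise. The bounds required by Lemma \ref{lem_cycle} exist: take a strict bound at which the spouses have equal parameters, and perturb it. By (\ref{eq_mono}), $\theta$ has the monotonicity required by the lemma. So $\theta$ equals a constant $\bar\theta$ on the upper region.

In the \textit{lower region}, $Y_1,Y_2<1$, $X_1Y_1\ne X_2Y_2$ and $Z_1\ne Z_2$. Here $H_3=1$, $H_1=\av{XY}{\eta}$ and $H_4=\av{1/Z}{\eta}$. Apply Lemma \ref{lem_cycle} with the signs of $X_2Y_2-X_1Y_1$ and $Z_2-Z_1$. It follows that $\eta$ equals a constant $\bar\eta$ on the lower region.

\medskip\noindent\textit{Step 4: the constants are both zero or both one.} Suppose not. Then there are $Y_1\ne Y_2$ in $(1/\kappa,\kappa)$ with
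\begin{equation}
\label{eq_gap}
\av{1/Y}{\bar\theta}>1\qquad\text{and}\qquad\av{Y}{\bar\eta}>1 .
\end{equation}
Indeed, if $\bar\theta\ne\bar\eta$, choose them with $\av{\log Y}{\bar\theta}<0<\av{\log Y}{\bar\eta}$. If $\bar\theta=\bar\eta\in(0,1)$, choose them distinct with $\av{\log Y}{\bar\theta}=0$. Jensen's inequality gives (\ref{eq_gap}) in both cases.

Relabeling the spouses if necessary, assume $Y_2>Y_1$. Choose $X_2>X_1$ and $Z_2>Z_1$. At this pair of types, (\ref{eq_max}) leaves two cases.

If $H_2=1$, then $\av{1/Y}{\theta}=H_3\le1$, and (\ref{eq_gap}) gives $\theta>\bar\theta$. Raise $Y_1$ and $Y_2$ to a common value above one. The new pair is in the upper region, so $H_1$ falls from $\av{X}{\theta}$ to $\av{X}{\bar\theta}$. This contradicts (\ref{eq_mono}).

If $H_3=1$, then $\av{Y}{\eta}=H_2\le1$, and (\ref{eq_gap}) gives $\eta<\bar\eta$. Lower $Y_1$ and $Y_2$ to a common value below one. The new pair is in the lower region, so $H_4$ falls from $\av{1/Z}{\eta}$ to $\av{1/Z}{\bar\eta}$. This also contradicts (\ref{eq_mono}).

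\medskip\noindent\textit{Step 5: conclusion.} Take any pair of types in the upper region. Since $\bar\theta\in\{0,1\}$, one spouse has a limiting weight of zero. For suitable $k$, her share is then arbitrarily small in every state. So the rule does not give both spouses a voice.

If the rule were symmetric, exchanging the two types would leave $c_1$, and hence $H_1$, unchanged. This would give $\av{X}{\bar\theta}=\av{X}{1-\bar\theta}$ and so $\bar\theta=1/2$, a contradiction.
\end{proof}

\subsection{CRRA Spouses}
\label{app_crra}

Write $w_i=w_{\gamma_i}$, and scale $u_i$ so that $u_i'=w_i$. For each $a_1\in[0,1]$, exactly one $a_2\in[0,1]$ satisfies $B(a_1w_1+a_2w_2)=W$. It is continuous and strictly decreasing in $a_1$, and these pairs describe all efficient portfolios. For such a portfolio $c$, put
\[
\ell_i=\frac{a_i\E[c\,w_i(c)]}{W}.
\]
Then $\ell_1+\ell_2=1$, and the solutions of (\ref{eq_erp}) are the portfolios given by pairs with $\ell_1=\lambda_1$. The bounds in the proof of Lemma \ref{lem_eff} and dominated convergence show that $\ell_1$ is continuous in $(a_1,\gamma_1,\gamma_2)$.

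\subsubsection*{Proposition \ref{prop_crra}(a)}

\begin{proof}
\textit{Step 1: existence and uniqueness.} As $a_1$ goes from $0$ to $1$, so does $\ell_1$. I show that $\ell_1$ is strictly increasing. Take $\hat a_1>a_1$, with portfolios $\hat c$ and $c$. The claim is immediate if $\hat c=c$.

Otherwise, let $\Delta_i=\E[u_i(\hat c)-u_i(c)]$. Lemma \ref{lem_eff}(a) gives $\sum_ia_i\Delta_i<0<\sum_i\hat a_i\Delta_i$. Since $\hat a_1>a_1$ and $\hat a_2<a_2$, this implies $\Delta_1>0>\Delta_2$. Define $\tau_i>0$ so that spouse $i$ is indifferent between $\hat c/\tau_i$ and $c$. Then $\tau_1>1>\tau_2$, and concavity gives $\tau_i\E[c\,w_i(c)]\le\E[\hat c\,w_i(c)]$. Multiplying by $a_i/W$ and summing yields $\sum_i\ell_i\tau_i\le1$.

CRRA preferences are homothetic, so exchanging the two portfolios yields $\sum_i\hat\ell_i/\tau_i\le1$. If $\hat\ell_1\le\ell_1$, it would follow that $\sum_i\ell_i/\tau_i\le1$. Then $\sum_i\ell_i(\tau_i+1/\tau_i)\le2$, which is impossible because neither $\tau_i$ equals one.

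Thus exactly one pair of weights gives $\ell_1=\lambda_1$. Both weights are positive. By uniqueness and the continuity of $\ell_1$, they are continuous in $(\gamma_1,\gamma_2)$.

\medskip\noindent\textit{Step 2: monotonicity.} Fix $\gamma_1\ge1$, and move the second coefficient away from it. That is, take $\gamma_1\le\gamma_2<\hat\gamma_2$ or $\hat\gamma_2<\gamma_2\le\gamma_1$. Write $\hat w_2=w_{\hat\gamma_2}$. Let
\[
f=a_1w_1+a_2w_2\qquad\text{and}\qquad\hat f=\hat a_1w_1+\hat a_2\hat w_2
\]
be the schedules of the two solutions $c$ and $\hat c$. I first show that $\hat a_1\le a_1$.

Choose $b>0$ so that $g=a_1w_1+b\hat w_2$ has $B(g)=W$. The difference $g-f=b\hat w_2-a_2w_2$ changes sign at exactly one point $x_0$, and $c_g-c$ has the sign of $g(c)-f(c)$. If $\hat\gamma_2>\gamma_2$, then $c_g-c$ is positive when $c<x_0$ and negative when $c>x_0$, while $w_1/f$ is nondecreasing. If $\hat\gamma_2<\gamma_2$, both patterns are reversed. In either case, since $f(c)=m$,
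\[
\E[w_1(c)(c_g-c)]=\E\left[\frac{w_1(c)}{f(c)}\,m\,(c_g-c)\right]\le\frac{w_1(x_0)}{f(x_0)}\,\E[m(c_g-c)]=0 .
\]
By concavity, the first spouse weakly prefers $c$ to $c_g$. As $\gamma_1\ge1$, we get $\E[c_g^{1-\gamma_1}]\ge\E[c^{1-\gamma_1}]$. At the new profile, the weight $a_1$ therefore gives $\ell_1\ge\lambda_1$. Step 1 implies $\hat a_1\le a_1$.

Now consider
\[
\frac{\hat f-f}{\hat w_2}=\hat a_2-\frac{(a_1-\hat a_1)w_1+a_2w_2}{\hat w_2}.
\]
This function decreases in consumption if $\hat\gamma_2>\gamma_2$ and increases if $\hat\gamma_2<\gamma_2$. By Lemma \ref{lem_order}(a), the higher coefficient gives the safer portfolio in both cases. Any increase in the second coefficient is made up of at most two such comparisons, one on each side of $\gamma_1$. Exchanging the spouses completes the proof.
\end{proof}

\subsubsection*{Proposition \ref{prop_crra}(b)}

\begin{proof}
Part (a) gives existence when $\inf\Gamma\ge1$. Conversely, take a monotone compromise on $\Gamma^2$, with weights $a_i(\gamma_1,\gamma_2)$ and schedule $f$.

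If $\gamma_2>\gamma_1$, then $f/w_1\to a_1$ at infinity. If $\gamma_2<\gamma_1$, then $f/w_1\to a_1$ at zero. By Lemma \ref{lem_order}(c), $a_1$ cannot rise as $\gamma_2$ moves farther from $\gamma_1$ on either side. Continuity, and the same argument for the second spouse, give
\[
a_1(\gamma_1,\gamma_2)\le a_1(\gamma_1,\gamma_1),\qquad a_2(\gamma_1,\gamma_2)\le a_2(\gamma_2,\gamma_2).
\]
The weights sum to one when the coefficients are equal. For any $\gamma,\gamma'\in\Gamma$, therefore,
\begin{equation}
\label{eq_two}
(a_1+a_2)(\gamma,\gamma')+(a_1+a_2)(\gamma',\gamma)\le2 .
\end{equation}

Suppose that $\Gamma$ contains distinct $\gamma,\gamma'<1$, and consider either profile in (\ref{eq_two}). Both weights are positive, so the selected portfolio $c$ is optimal for neither spouse. Since $\gamma_i<1$, the quantity $\E[c\,w_i(c)]$ is an increasing affine function of spouse $i$'s expected utility. It is thus strictly below its value at $c^\star(u_i)$, which is $W$. Hence
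\[
W=\E[mc]=\sum_ia_i\E[c\,w_i(c)]<(a_1+a_2)W .
\]
Both terms on the left of (\ref{eq_two}) then exceed one, a contradiction.
\end{proof}

\end{document}
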